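# Multi-source domain adaptation guarantees by rounding the weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the generalisation bound of Pentina and Lampert for unsupervised multi-source domain adaptation, which holds simultaneously for all weightings of the source tasks. We round the weights at random to a grid and average the classical fixed-weight bound over the rounding. The argument uses only textbook inequalities and gives explicit constants. We also show that the printed statement needs a small repair: it can fail when either of two logarithms in it approaches zero. We truncate these two logarithms from below and leave the bound otherwise unchanged.

## 1 Introduction

A learner that has labels for several *source* tasks, and only unlabeled data for a *target* task, must decide how much to rely on each source. The bounds of Ben-David et al. [2] and Zhao et al. [14] describe the effect of this decision when the weights are fixed before sampling, and the multi-task bound of [9] lets them depend on the unlabeled data. Arbitrary dependence on the data can be handled by an $\ell_1$-cover of the set of weights [4, 8], but for the full simplex the logarithm of the size of such a cover is linear in the number of sources.

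Pentina and Lampert [10] proved a bound that is uniform in the weights and pays only logarithmically for the number of sources. Their proof is the only one we know. It restricts the weights to a ball, applies Maurer's concentration inequality [5], passes to Gaussian averages, and separates hypotheses from weights by an inequality from [6]. It then estimates a Gaussian width through a dual norm and the order statistics of [3], and takes a union bound over the radius of the ball. Two theorems of [13] handle the unlabeled data.

In this work we obtain the bound without any of these results. The difference between expected and empirical error is linear in the weights, so it can be averaged over an unbiased random rounding of them. Hence the fixed-weight bound is needed only at grid points, and the rest is the variance of a binomial variable. The same fixed-weight bound also handles the unlabeled data.

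The rounding is Maurey's empirical method [11]. Schapire et al. [12] combined such a rounding with a union bound over all grid sizes to analyse voting classifiers. The closest use is by Bellec [1], who bounds localised Gaussian widths with the same grid, the same second-moment estimate and essentially the same grid size. His result could replace the width estimate in [10], but the other steps would remain. What we add is to apply the rounding to the finished high-probability bound, which makes those steps unnecessary too.

## 2 Main result

We use the setting of [10]. Each task $t\in\{1,\dots,k,T\}$ consists of a distribution $D_t$ on $\mathcal X$ and a labeling function $f_t:\mathcal X\to\{-1,1\}$, and $T$ is the target. Independently for each task, a sample $S_t^u=(x^t_1,\dots,x^t_n)$ is drawn i.i.d. from $D_t$. For each source $i$, the labels are revealed on a subsample $S_i\subset S_i^u$ of size $m_i\ge1$. Its positions are chosen independently of the data, so $S_i$ is also i.i.d. As usual, suprema over the hypothesis class $\mathcal H$ are assumed measurable.

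The *expected error*, the *disagreement* and the *empirical disagreement* are

$$\mathrm{er}_t(h)=\Pr_{x\sim D_t}\{h(x)\ne f_t(x)\},\quad \mathrm{er}_t(h,h')=\Pr_{x\sim D_t}\{h(x)\ne h'(x)\},\quad \widehat{\mathrm{er}}_t(h,h')=\frac1n\sum_{j=1}^n[\![h(x_j^t)\ne h'(x_j^t)]\!].$$

Let $\widehat{\mathrm{er}}_i(h)$ be the fraction of $S_i$ that $h$ misclassifies. For weights in the simplex $\Lambda=\{\alpha\in\mathbb R^k:\alpha_i\ge0,\ \sum_i\alpha_i=1\}$, put

$$\mathrm{er}_\alpha(h)=\sum_{i=1}^k\alpha_i\mathrm{er}_i(h),\qquad \widehat{\mathrm{er}}_\alpha(h)=\sum_{i=1}^k\alpha_i\widehat{\mathrm{er}}_i(h),\qquad \|\alpha\|_*=\sqrt{\sum_{i=1}^k\frac{\alpha_i^2}{m_i}}.$$

A source is compared with the target through the empirical *disparity discrepancy* [13] and the best joint error:

$$d_{h,\mathcal H}(S_T^u,S_i^u)=\max_{h'\in\mathcal H}\big|\widehat{\mathrm{er}}_T(h,h')-\widehat{\mathrm{er}}_i(h,h')\big|,\qquad \lambda_{Ti}=\inf_{h\in\mathcal H}\big(\mathrm{er}_T(h)+\mathrm{er}_i(h)\big).$$

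Finally, let $M=\sum_i m_i$, $m_0=\min_i m_i$ and $\overline{\ln}\,x=\max\{\ln x,\tfrac14\}$.

**Theorem 1** (Theorem 1 of [10], with two logarithms truncated). *Let $\mathcal H$ have VC-dimension $d$, where $1\le d<M$, and let $\delta\in(0,1)$. If $M=2$, let also $\delta\le\ln 2$, so that $B$ below is defined. With probability at least $1-\delta$, every $\alpha\in\Lambda$ and every $h\in\mathcal H$ satisfy*

$$\mathrm{er}_T(h)\le\widehat{\mathrm{er}}_\alpha(h)+\sum_{i=1}^k\alpha_i d_{h,\mathcal H}(S_T^u,S_i^u)+\sum_{i=1}^k\alpha_i\lambda_{Ti}+A+B, \tag{1}$$

*where, with $C=5$,*

$$A=\sqrt{\frac{\ln k+2\ln(8/\delta)}{n}}+\sqrt{\frac{8d\,\overline{\ln}(en/4d)}{n}}, \tag{2}$$

$$B=C\sqrt{\frac{\overline{\ln}(32km_0\|\alpha\|_*^2)}{m_0}}+4\|\alpha\|_*\sqrt{\pi d\ln\frac{eM}{d}}+\|\alpha\|_*\sqrt{8\ln\frac{\ln M}{\delta}}. \tag{3}$$

**Discussion.** The statement in [10] has an unspecified universal constant $C$, and $\ln$ in place of $\overline{\ln}$. The two inequalities are identical whenever both arguments of $\overline{\ln}$ are at least $e^{1/4}\approx1.28$. For example, this holds for all $\alpha$ if $n\ge2d$ and $M\le24km_0$. If either argument is below $1$, the printed bound is undefined. If either is at or just above $1$, it can be false for every $C$, as Section 3 shows.

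In (3) the level $1/4$ affects only the constant: the proof works for any level $\varepsilon>0$, with $C$ depending only on $\varepsilon$. In (2) the truncation changes a well-defined printed value only for $4d/e\le n<1.89d$. The printed bound fails at the left end of this window, and we do not determine where inside the window it becomes true.

The proof, given in Appendix A, shows slightly more. Inequality (1) holds with $B$ replaced by

$$B'=\sqrt{\frac{2\ln\big(3e(1+km_0\|\alpha\|_*^2)\big)}{m_0}}+2\|\alpha\|_*\sqrt{d\ln\frac{eM}{d}}+\|\alpha\|_*\sqrt{\ln\frac1\delta}. \tag{4}$$

This lowers the coefficient of the VC term from $4\sqrt\pi$ to $2$ and removes $\ln M$ from the confidence term.

## 3 Counterexamples

The following examples show that neither truncation can be dropped. They are not used in the proof. In both, $C$ and $\delta$ are arbitrary but fixed. All labeling functions equal the constant $-1$, which belongs to $\mathcal H$, so $\lambda_{Ti}=0$.

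**The logarithm in $B$.** Let all distributions be uniform on $\{0,1\}$. Let $\mathcal H$ consist of the constant $-1$ and $h(x)=2x-1$, so that $d=1$ and $\mathrm{er}_T(h)=1/2$. Take $n=k$ large and even, $m_1=1$ and $m_2=\dots=m_k=64$. Give weight $2/k$ to source $2$. In each pair $(3,4),\dots,(k-1,k)$, give weight $2/k$ to the source on which $h$ has the smaller training error, breaking ties arbitrarily.

Then $32km_0\|\alpha\|_*^2=1$, so without truncation the first term of $B$ is zero. As $k\to\infty$, the other terms of $A$ and $B$ tend to zero. So does the largest discrepancy, in probability, by Hoeffding's inequality and a union bound. By the law of large numbers, the right-hand side of (1) tends in probability to $\mathbf E\min\{U,U'\}/64<1/2$, where $U,U'$ are independent $\mathrm{Binomial}(64,1/2)$ variables. Thus the untruncated bound fails with probability tending to one.

**The logarithm in $A$.** Take $d$ large, $k=m_i=n=\lceil4d/e\rceil$, $r=\lfloor n/4\rfloor$ and uniform weights. Then $\|\alpha\|_*=1/n$ and $0\le\ln(en/4d)\le e/(4d)$. Without truncation, therefore, $A+B\to0$ as $d\to\infty$.

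Let $\mathcal X$ be the disjoint union of $[0,1]$, a set $P$ of $d$ points, and a point $x_0$. Let $\mathcal H$ consist of all functions that equal $-1$ outside $P$, together with the functions $h_F$ that equal $+1$ exactly on $[0,1]\setminus F$, where $F\subset[0,1]$ and $|F|\le r$. The set $P$ is shattered. A shattered set not contained in $P$ lies in $[0,1]$ and has at most $r+1\le d$ points. Hence the VC-dimension is $d$.

Let $D_T$ be uniform on $[0,1]$ and let every source be concentrated on $x_0$. Choose $h=h_F$, where $F$ consists of $r$ points of $S_T^u$. Its training errors are zero, and almost surely every discrepancy is at most $\max\{1-r/n,\,2r/n\}\to3/4$. Since $\mathrm{er}_T(h)=1$, the untruncated bound fails almost surely for large $d$.

## References

[1] Pierre C. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. arXiv:1705.10696, 2017.

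[2] Shai Ben-David, John Blitzer, Koby Crammer, Alex Kulesza, Fernando Pereira, and Jennifer Wortman Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

[3] Y. Gordon, A. E. Litvak, S. Mendelson, and A. Pajor. Gaussian averages of interpolated bodies and applications to approximate reconstruction. *Journal of Approximation Theory*, 2007.

[4] Yishay Mansour, Mehryar Mohri, Jae Ro, Ananda Theertha Suresh, and Ke Wu. A theory of multiple-source adaptation with limited target labeled data. arXiv:2007.09762, 2020.

[5] Andreas Maurer. Concentration inequalities for functions of independent variables. *Random Structures and Algorithms*, 2006.

[6] Andreas Maurer, Massimiliano Pontil, and Bernardino Romera-Paredes. An inequality with applications to structured sparsity and multitask dictionary learning. In *Conference on Learning Theory (COLT)*, 2014.

[7] Mehryar Mohri, Afshin Rostamizadeh, and Ameet Talwalkar. *Foundations of Machine Learning*. MIT Press, second edition, 2018.

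[8] Mehryar Mohri, Gary Sivek, and Ananda Theertha Suresh. Agnostic federated learning. In *International Conference on Machine Learning (ICML)*, 2019.

[9] Anastasia Pentina and Christoph H. Lampert. Multi-task learning with labeled and unlabeled tasks. In *International Conference on Machine Learning (ICML)*, 2017.

[10] Anastasia Pentina and Christoph H. Lampert. Multi-source domain adaptation with guarantees. In *NeurIPS Workshop on Machine Learning with Guarantees*, 2019.

[11] Gilles Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[12] Robert E. Schapire, Yoav Freund, Peter Bartlett, and Wee Sun Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

[13] Yuchen Zhang, Tianle Liu, Mingsheng Long, and Michael I. Jordan. Bridging theory and algorithm for domain adaptation. In *International Conference on Machine Learning (ICML)*, 2019.

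[14] Han Zhao, Shanghang Zhang, Guanhang Wu, José M. F. Moura, João P. Costeira, and Geoffrey J. Gordon. Adversarial multiple source domain adaptation. In *Conference on Neural Information Processing Systems (NeurIPS)*, 2018.

## A Proof

We quote three textbook facts.

**Lemma 1** (see Chapter 3 and Appendix D of [7]).

*(a) (McDiarmid) Let $\Phi$ be a function of independent variables, such that changing the $j$-th variable changes $\Phi$ by at most $c_j$. Then $\Pr\{\Phi>\mathbf E\Phi+\|c\|_2\sqrt{t/2}\}\le e^{-t}$ for all $t>0$.*

*(b) (Sauer) A class of VC-dimension $d\ge1$ labels any $N\ge d$ points in at most $(eN/d)^d$ ways.*

*(c) (Massart) If $V\subset\mathbb R^N$ is finite and $\sigma_1,\dots,\sigma_N$ are independent uniform signs, then $\mathbf E\max_{v\in V}\sum_j\sigma_jv_j\le\max_{v\in V}\|v\|_2\sqrt{2\ln|V|}$.*

They give the usual VC bound for one fixed weight vector. We include its standard proof because we need weights of both signs.

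**Lemma 2.** *Let $(x_j,y_j)\in\mathcal X\times\{-1,1\}$, $j=1,\dots,N$, be independent, where $N\ge d$, and let $\ell_j(h)=[\![h(x_j)\ne y_j]\!]$. Fix $w\in\mathbb R^N$ and $t>0$. With probability at least $1-e^{-t}$,*

$$\Phi:=\sup_{h\in\mathcal H}\sum_{j=1}^Nw_j\big(\mathbf E\ell_j(h)-\ell_j(h)\big)\le\|w\|_2\left(\sqrt{2d\ln\frac{eN}{d}}+\sqrt{\frac t2}\right).$$

*Proof.* Put $v_j(h)=w_jy_jh(x_j)=w_j(1-2\ell_j(h))$, and let $v'_j(h)$ be the same quantity for an independent copy of the sample. Swapping an example with its copy preserves the joint distribution, so Jensen's inequality gives

$$\mathbf E\Phi\le\frac12\mathbf E\sup_h\sum_j\big(v_j(h)-v_j'(h)\big)=\frac12\mathbf E\sup_h\sum_j\sigma_j\big(v_j(h)-v_j'(h)\big)\le\mathbf E\sup_h\sum_j\sigma_jv_j(h).$$

Given the sample, there are at most $(eN/d)^d$ vectors $v(h)$ by (b), and each has norm $\|w\|_2$. Hence $\mathbf E\Phi\le\|w\|_2\sqrt{2d\ln(eN/d)}$ by (c). Now apply (a) with $c_j=|w_j|$. □

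*Proof of Theorem 1.*

**Step 1: the labeled data.** For each integer $s\ge1$ define

$$\Lambda_s=\{\beta\in\Lambda: s\beta\in\mathbb Z^k\},\qquad t_s=s\ln\big(3e(1+k/s)\big)+\ln(1/\delta).$$

Since $|\Lambda_s|=\binom{k+s-1}{s}\le(e(1+k/s))^s$, we have $\sum_s|\Lambda_s|e^{-t_s}\le\delta\sum_s3^{-s}=\delta/2$. For each $s$ and each $\beta\in\Lambda_s$, apply Lemma 2 to the $M$ labeled examples, with weight $\beta_i/m_i$ on those from source $i$. These weights have Euclidean norm $\|\beta\|_*$. By the union bound, with probability at least $1-\delta/2$,

$$\mathrm{er}_\beta(h)-\widehat{\mathrm{er}}_\beta(h)\le\|\beta\|_*\left(\sqrt{2d\ln\frac{eM}{d}}+\sqrt{\frac{t_s}2}\right)\quad\text{for all } s\ge1,\ \beta\in\Lambda_s,\ h\in\mathcal H. \tag{5}$$

Fix a sample satisfying (5). Take any $h\in\mathcal H$ and $\alpha\in\Lambda$, write $a=\|\alpha\|_*$, and set $s=\lceil1/(m_0a^2)\rceil$. Because $m_0a^2\le\sum_i\alpha_i^2\le1$,

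$$\frac1{m_0a^2}\le s\le\frac2{m_0a^2}. \tag{6}$$

Draw $s$ source indices independently from the distribution $\alpha$, and let $\beta\in\Lambda_s$ be the vector of their relative frequencies. Each $s\beta_i$ is $\mathrm{Binomial}(s,\alpha_i)$, so $\mathbf E_\beta\beta=\alpha$ and

$$\mathbf E_\beta\|\beta\|_*^2=\sum_{i=1}^k\frac{\alpha_i^2+\alpha_i(1-\alpha_i)/s}{m_i}\le a^2+\frac1{sm_0}\le2a^2.$$

Hence $\mathbf E_\beta\|\beta\|_*\le\sqrt2\,a$. The left-hand side of (5) is linear in $\beta$, so averaging (5) over $\beta$ gives

$$\mathrm{er}_\alpha(h)-\widehat{\mathrm{er}}_\alpha(h)\le2a\sqrt{d\ln\frac{eM}{d}}+\sqrt{a^2t_s}\le B', \tag{7}$$

with $B'$ as in (4). The last inequality uses $\sqrt{x+y}\le\sqrt x+\sqrt y$, together with $a^2s\le2/m_0$ and $k/s\le km_0a^2$ from (6).

**Step 2: the unlabeled data.** We claim that, with probability at least $1-\delta/2$,

$$\mathrm{er}_T(h)\le\mathrm{er}_i(h)+d_{h,\mathcal H}(S_T^u,S_i^u)+\lambda_{Ti}+A\quad\text{for all sources } i\text{ and all }h\in\mathcal H. \tag{8}$$

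Put $u=n/d$. If $u\le12$, then $8\,\overline{\ln}(eu/4)\ge u$, so $A\ge1$ and (8) is trivial. Indeed, for $u\le2$ this follows from $\overline{\ln}\ge1/4$, and on $[2,12]$ the concave function $8\ln(eu/4)-u$ is positive at both endpoints.

If $u>12$, then $eu>32$, so $2eu\le(eu/4)^2$ and

$$A':=\sqrt{\frac{\ln(2k/\delta)}n}+\sqrt{\frac{4d\ln(2en/d)}n}<A.$$

Fix $i$. Choose $g\in\mathcal H$, independently of the data, with $\mathrm{er}_T(g)+\mathrm{er}_i(g)\le\lambda_{Ti}+A-A'$. Apply Lemma 2 to the $2n$ points of $S_T^u$ and $S_i^u$, all labeled by $g$. Use weight $1/n$ on $S_T^u$, weight $-1/n$ on $S_i^u$, and $t=\ln(2k/\delta)$. Since $\|w\|_2=\sqrt{2/n}$, with probability at least $1-\delta/(2k)$ every $h$ satisfies

$$\mathrm{er}_T(h,g)-\mathrm{er}_i(h,g)\le\widehat{\mathrm{er}}_T(h,g)-\widehat{\mathrm{er}}_i(h,g)+A'\le d_{h,\mathcal H}(S_T^u,S_i^u)+A'.$$

As in [2], add to this the two triangle inequalities

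$$\mathrm{er}_T(h)\le\mathrm{er}_T(h,g)+\mathrm{er}_T(g),\qquad\mathrm{er}_i(h,g)\le\mathrm{er}_i(h)+\mathrm{er}_i(g).$$

The choice of $g$ then gives (8) for source $i$, and a union bound over $i$ proves the claim.

**Step 3: conclusion.** With probability at least $1-\delta$, both (5) and (8) hold. Averaging (8) with weights $\alpha_i$ and applying (7) gives (1) with $B'$ in place of $B$, for all $\alpha$ and $h$.

It remains to compare constants. Let $x=32km_0\|\alpha\|_*^2$. Then $3e(1+x/32)\le9\max\{1,x\}$ and $\ln9<9/4$, so

$$\ln\big(3e(1+x/32)\big)\le\tfrac94+\overline{\ln}\,x\le10\,\overline{\ln}\,x.$$

If $M\ge3$, then $\ln M\ge1$, and $B'\le B$ term by term because $\sqrt{20}\le5$. If $M=2$, the first term of $B$ is at least $5/\sqrt8>1$, and (1) is trivial. □
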